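# Black-Boxing a p-Resistive Network with Many Terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a $p$-resistive network can be simplified when only $k$ of its vertices, the terminals, are visible. With two terminals one edge suffices, and when $p=2$ a graph on the terminals suffices. We treat all $k$ and all $1<p<\infty$. We first characterise, by one family of contraction inequalities, the functions that can be approximated by the power of such a network. Each is reproduced within a factor $1+\epsilon$ by a network with $\exp(\epsilon^{-O(k)})$ vertices. Our main result is that for every $p\ne2$ no polynomial or quasi-polynomial bound holds, even at fixed accuracy. For each $K$ there is an $\epsilon>0$ for which some networks require $\exp((\log k)^K)$ vertices. When $\epsilon\le k^{-C}$ we also show that a description of any kind requires $\epsilon^{-\Omega(k)}$ bits, while a table of $\epsilon^{-O(k)}$ numbers is always enough. Thus $p=2$ is the only exponent in $(1,\infty)$ with polynomial-size vertex sparsifiers at every fixed accuracy.

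## 1 Introduction

Herbster and Lever [8] predict the labelling of a graph by minimising $\sum A_{ij}|u_i-u_j|^p$ subject to the labels seen so far. To interpret their mistake bound they regard this sum as the power of a nonlinear electrical network. They prove a Thevenin-type theorem: a part of the network that meets the rest at two vertices may be replaced by one edge.

The learning problem itself has many terminals. Suppose that only $k$ vertices can be queried, and that the others are unlabelled data. The predictions and the mistake bound then depend on the graph through a single function of $k$ variables, the least power of a labelling with prescribed values on those vertices. We call this function the *response*. When $p=2$ it is a quadratic form, so any amount of unlabelled data is absorbed into a $k\times k$ kernel. The logarithmic bounds of [8] use $p<2$. We ask what takes the place of the kernel when $p\neq2$: which functions are responses, and how small a network reproduces a given one?

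Theorem 2 answers the first question, up to taking limits. It also shows that every network has an approximate black box whose size depends only on $k$, $p$ and the accuracy. Theorems 4 and 5 show that for $p\neq2$ this black box must be large. The replacement may have any topology and any real conductances.

The main lower bound rests on a difference between large and small graphs. Large graphs can imitate continuous media, and through them every finite-dimensional subspace of a quotient of $L_p$. Small graphs obey a generalisation principle. If a rule that is linear in the labels is nearly optimal on a sufficiently representative sample of labellings, then it is nearly optimal on average over the population. We construct a norm which forces such a rule to be optimal on a sample and suboptimal on the population.

## 2 Background and preliminaries

Fix $p\in(1,\infty)$. Put $q=p/(p-1)$, $s=\min(p,q)$ and $s'=\max(p,q)$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $p$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\hat y=y/|y|$, and $\phi_a(t)=|t|^a\operatorname{sgn}t$. The mean over a finite set is denoted $\operatorname{avg}$.

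A *unit* $\mathcal U$ is a finite graph with edge set $E$, conductances $A_{ij}\ge0$, and $k\geq2$ distinguished vertices $1,\dots,k$, its *terminals*. Its *response* is

$$P_{\mathcal U}(x)=\min\Big\{\sum_{(i,j)\in E}A_{ij}|u_i-u_j|^p:\ u_1=x_1,\dots,u_k=x_k\Big\}.$$

Responses scale with the conductances, and they add when units are joined at their terminals. The function $P_{\mathcal U}^{1/p}$ is a seminorm. If $\mathcal U$ is connected, its kernel consists of the constant vectors.

Let $\Psi u=(A_{ij}^{1/p}(u_i-u_j))_{(i,j)\in E}$ be the edge map, and let $W_{\mathcal U}=\{\Psi u:u_1=\dots=u_k=0\}$. If $\bar x$ extends $x$ by zeros, then

$$P_{\mathcal U}(x)^{1/p}=\operatorname{dist}_p(\Psi\bar x,W_{\mathcal U}).\tag{1}$$

Functions $P$ and $Q$ are *$\epsilon$-equivalent* if $(1+\epsilon)^{-1}P\le Q\le(1+\epsilon)P$. We apply the same term to units through their responses. Exchanging $\epsilon$-equivalent units inside a larger network changes every external $p$-resistance by a factor of at most $1+\epsilon$.

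We use the following standard Gaussian facts [9]. Let $\omega$ be a standard Gaussian vector, $g_\xi=\langle\xi,\omega\rangle$, and $m_r=\mathbb E|g|^r$ for a standard normal variable $g$. The orthonormal Hermite polynomials $h_j$ satisfy, for unit vectors $\xi,\zeta$,

$$\mathbb E\,h_i(g_\xi)h_j(g_\zeta)=\mathbf 1[i=j]\,\langle\xi,\zeta\rangle^j.\tag{2}$$

Polynomials are dense in Gaussian $L_r$ for $1\le r<\infty$. A polynomial $f$ of degree at most $D$, in any number of variables, satisfies

$$\|f\|_r\le(r-1)^{D/2}\|f\|_2\qquad(r\ge2).\tag{3}$$

### 2.1 Previous work

For $p=2$ the Schur complement of the Laplacian eliminates all interior vertices exactly. Kalman and Krauthgamer [12] show that a local star–triangle transformation preserving $p$-resistance exists at no other exponent in $(1,\infty)$. Klimm et al. [13] prove, for a particular power law, that no fixed number of edges reproduces every three-terminal network exactly. The preprint [6] continues this line with exact and approximate lower bounds for three terminals. Cao, Gu and Qiu [4] compare a response with a graph on the terminals, up to a factor depending on $p$ and $k$. We know of no earlier superpolynomial lower bound at fixed accuracy for any $1<p<\infty$.

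For cuts ($p=1$), exact black boxes of doubly exponential size exist [7], and at least exponential size is necessary [14]. Andoni, Gupta and Krauthgamer [1] obtain size $\operatorname{poly}(k/\epsilon)$ for cuts and multicommodity flows when no two interior vertices are adjacent. A seminorm $\|\Psi x\|_p$ with no interior variables can always be approximated with $\operatorname{poly}(k/\epsilon)$ rows [3]. Our results show that interior variables destroy this property.

Several of our tools are borrowed. The duality between vertex sparsifiers and Lipschitz extension is due, for cuts and flows, to Makarychev and Makarychev [18]. A similar duality describes the expressive power of valued constraints [5]. Linearising a Lipschitz map by averaging is classical; see [10]. Li, Wang and Woodruff [17] use the fact that $|t|^p$ is not a polynomial to prove sketching lower bounds. The one property of small graphs that we need is the localisation theorem of Schild, Rao and Srivastava [19].

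## 3 A Thevenin theorem for many terminals

For a $k\times n$ matrix $X$, let $P(X)$ be the sum of the values of $P$ on the columns of $X$. For $F:\mathbb R^n\to\mathbb R^m$, let $F(X)$ be obtained by applying $F$ to each row.

**Definition 1** A function $P:\mathbb R^k\to[0,\infty)$ is *contractive* if $P(F(X))\le P(X)$ for all $n,m,X$ and every 1-Lipschitz map $F:\ell_p^n\to\ell_p^m$.

**Theorem 2** *Let $P^{1/p}$ be a seminorm on $\mathbb R^k$ whose kernel consists of the constant vectors. The following are equivalent.*

1. *$P$ is contractive.*
2. *For every $\epsilon>0$, some unit is $\epsilon$-equivalent to $P$.*
3. *For every $0<\epsilon\le\frac12$, some connected unit with at most $\exp(\epsilon^{-Ck})$ vertices is $\epsilon$-equivalent to $P$.*

In particular, part 3 applies to the response of every connected unit, however large. Contractivity is also one instance of the axiom by which Kajino and Shimizu [11] define abstract $p$-resistance forms. So every such form on a finite set is a limit of responses of ordinary networks.

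At much lower accuracy, interior vertices are unnecessary.

**Corollary 3** *If $P$ satisfies these conditions and $k\ge3$, some unit with no interior vertices has a response $Q$ with*
$$P\le Q\le(C\log k/\log\log k)^pP.$$

Both statements are proved in Appendix A. We next use Theorem 2 to construct units that are hard to compress.

## 4 The size of a black box

From now on $p\ne2$, so that $1<s<2<s'$. The following is our main result.

**Theorem 4** *For every $K\geq1$ there is an $\epsilon=\epsilon(p,K)>0$ with the following property. For all sufficiently large $k$ there is a connected $k$-terminal unit such that every $\epsilon$-equivalent unit has more than $\exp((\log k)^K)$ vertices.*

At higher accuracy the obstruction applies to every form of storage.

**Theorem 5** *For $k\ge6$ and $0<\epsilon\le k^{-C}$ there are at least $2^{\epsilon^{-ck}}$ connected $k$-terminal units, no two of which are $\epsilon$-equivalent to a common function. Hence a data structure that returns the response within a factor $1+\epsilon$ needs $\epsilon^{-\Omega(k)}$ bits.*

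The exponent has the right order. A norm on $\mathbb R^k$ is determined within $1+O(\epsilon)$ by an $\epsilon$-net of its unit sphere, and such a net needs at most $(3/\epsilon)^k$ points.

### 4.1 Continuous media

**Definition 6** A seminorm $\nu$ is *$p$-admissible* if, for all vectors $\xi_l$ and every linear contraction $L:\ell_p^n\to\ell_p^m$,
$$\sum_j\nu\Big(\sum_lL_{jl}\xi_l\Big)^p\le\sum_l\nu(\xi_l)^p.$$

This is Kwapień's condition [15], and we need only its elementary properties. The norm of $L_p$ satisfies it, by integration. It passes to subspaces, quotients, positive multiples and combinations $(\nu_1^p+\nu_2^p)^{1/p}$. Transposing $L$ shows that the dual of a finite-dimensional $q$-admissible norm is $p$-admissible.

Let $\mu$ be the product probability measure on $[-1,1]^d$ whose factors have density $\rho(t)\propto\exp(-1/(1-t^2))$.

**Lemma 7** *Let $\nu$ be a $p$-admissible seminorm on $\mathbb R^d$, and let $w_1,\dots,w_k$ be bounded nonnegative measurable functions. Define*

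$$P(x)=\inf_{u\ \mathrm{Lipschitz}}\int\Big(\nu(\nabla u(z))^p+\sum_{a=1}^k w_a(z)|u(z)-x_a|^p\Big)\,d\mu(z).\tag{4}$$

*For every $\tau>0$ some connected unit satisfies $|P_{\mathcal U}(x)-P(x)|\le\tau|x|^p$ for all $x$.*

**Proof:** The function $P^{1/p}$ is a seminorm that vanishes on constants. Let $U=(u_1,\dots,u_n)$ consist of trial functions for the columns of $X$, and let $F$ be smooth and 1-Lipschitz. Use the coordinates of $F\circ U$ as trial functions for the columns of $F(X)$.

Summed over columns, the second term of (4) does not increase, because $F$ is 1-Lipschitz. The first does not increase, by the chain rule and admissibility. So $P(F(X))\le P(X)$. Mollification and the continuity of $P$ extend this to every 1-Lipschitz $F$.

Now add a small multiple of $\sum_{a<b}|x_a-x_b|^p$ to $P$ and apply Theorem 2. ■

Suppose $\nu\le2|\cdot|$. For every Lipschitz $u$ and every $\xi\in\mathbb R^d$,

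$$\Big(\int\nu(\nabla u)^pd\mu\Big)^{1/p}\ge\nu\Big(\int\nabla u\,d\mu\Big)\ge\nu(\xi)-C\sqrt d\,\|u-\langle\xi,\cdot\rangle\|_{L_s(\mu)}.\tag{5}$$

The first step is Jensen's inequality. For the second, integrate each partial derivative of $u-\langle\xi,\cdot\rangle$ by parts, and use Hölder's inequality with $\rho'/\rho\in L_{s'}(\rho)$.

**Lemma 8** *Let $R$ be a positive integer, let $Z$ be a $p$-admissible normed space of dimension $d\le R$, and let $k\ge(2R^4)^R$. There are a connected $k$-terminal unit and a linear map $x:Z\to\mathbb R^k$ such that*
$$P_{\mathcal U}(x(\xi))=(1+O(1/R))\,\|\xi\|_Z^p\qquad(\xi\in Z).$$

**Proof:** By John's theorem we may take $Z=(\mathbb R^d,\nu)$ with $d^{-1/2}|\cdot|\le\nu\le|\cdot|$. Divide $[-1,1]^d$ into cubes of side $R^{-4}$ and give each cube its own terminal $a$. Let $w_a$ be $R^{2p}$ times the indicator of that cube, and let $x_a(\xi)$ be the value of $\langle\xi,\cdot\rangle$ at its centre. For unused terminals put $w_a=0$ and $x_a=0$.

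Let $\nu(\xi)=1$. On cube $a$ we have $|\langle\xi,z\rangle-x_a|\le R^{-3}$. So $u=\langle\xi,\cdot\rangle$ has cost at most $1+R^{-p}$ in (4). Conversely, any $u$ of cost at most 2 satisfies $\|u-\langle\xi,\cdot\rangle\|_{L_p(\mu)}\le3R^{-2}$, and its cost is at least $1-O(1/R)$ by (5). Apply Lemma 7 with $\tau$ small. ■

### 4.2 Denting the Euclidean norm

Write $\phi=\phi_{s-1}$. For $f$ in an $L_s$ space and a subspace $W$, define the *gain*
$$G_W(f)=\|f\|_s^s-\operatorname{dist}_s(f,W)^s.$$
Since $|a+b|^s\le|a|^s+s\phi(a)b+2|b|^s$, optimising the length of a step in $W$ gives

$$G_W(f)\ge c\,\Big(\sup_{w\in W,\ \|w\|_s\le1}\int\phi(f)\,w\Big)^{s'}.\tag{6}$$

**Lemma 9** *The coefficients $\lambda_j=\mathbb E\,\phi(g)h_j(g)$ satisfy $|\lambda_j|\ge cj^{-2}$ for every odd $j$.*

**Proof:** We have $\lambda_1=m_s$ and $t\phi'(t)=(s-1)\phi(t)$. Gaussian integration by parts and the three-term recurrence for $h_j$ give
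$$\lambda_{j+2}=\frac{s-1-j}{\sqrt{(j+1)(j+2)}}\,\lambda_j.$$
Hence $\lambda_3\ne0$. For $j\ge3$ the fraction has absolute value at least $(j-2)/(j+2)$, and the product telescopes. ■

For a finite set $S$ of unit vectors, define a closed subspace of Gaussian $L_s$ by
$$W_S=\{w:\ \mathbb E\,w\,\phi(g_\xi)=0\text{ for all }\xi\in S\}.$$

**Lemma 10** *Let $D$ be odd. Let $\Xi$ be a finite set of unit vectors with $\sum_{\zeta\in\Xi\setminus\{\xi\}}|\langle\xi,\zeta\rangle|^D\le\frac12$ for each $\xi\in\Xi$. Then for every $S\subseteq\Xi$,*
$$G_{W_S}(g_\xi)=0\quad(\xi\in S),\qquad G_{W_S}(g_\xi)\ge cD^{-2s'}\quad(\xi\in\Xi\setminus S).$$

**Proof:** The first assertion is the first-order condition for a convex minimum. For the second, the matrix $\Gamma=(\langle\xi,\zeta\rangle^D)_{\xi,\zeta\in\Xi}$ satisfies $\Gamma\succeq\frac12I$. Given $\xi\notin S$, put
$$w=\sum_{\zeta\in\Xi}(\Gamma^{-1})_{\xi\zeta}\,h_D(g_\zeta).$$
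By (2), $\mathbb E\,w\phi(g_\zeta)=\lambda_D\mathbf 1[\zeta=\xi]$, so $w\in W_S$. Also $\|w\|_s^2\le\|w\|_2^2=(\Gamma^{-1})_{\xi\xi}\le2$. Apply (6) and Lemma 9. ■

### 4.3 Fixed accuracy

#### 4.3.1 Small networks generalise

**Definition 11** A subspace $W\subseteq\mathbb R^E$ is *$\alpha$-localised* if the following holds for every positive diagonal matrix $\Lambda$. If $\Pi$ is the orthogonal projection onto $\Lambda W$, then the matrix $(|\Pi_{ef}|)$ has spectral norm at most $\alpha$.

Schild, Rao and Srivastava [19] prove the following for every weighted graph on $N$ vertices. The orthogonal projection onto $\{(\sqrt{A_{ij}}(u_i-u_j))_{(i,j)\in E}:u\in\mathbb R^N\}$, with its entries replaced by their absolute values, has spectral norm $O(\log^2N)$.

**Lemma 12** *If $\mathcal U$ has $N$ vertices, then $W_{\mathcal U}$ is $C\log^2N$-localised. If $W$ is $\alpha$-localised, $W\subseteq W_1$ and $\dim(W_1/W)=d$, then $W_1^\perp$ is $(1+\alpha+\sqrt d)$-localised.*

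**Proof:** Identify all the terminals, absorb $\Lambda$ into the conductances, and apply [19] to each component. Loops contribute zero rows. Splitting an edge into parallel edges conjugates the absolute matrix by a nonnegative isometry, which preserves its norm.

For the second assertion, $\Lambda W_1^\perp=(\Lambda^{-1}W_1)^\perp$. The projection onto this space is $I-\Pi-\Pi'$, where $\Pi$ projects onto $\Lambda^{-1}W$ and $\Pi'$ is an orthogonal projection of rank $d$. The Frobenius norm of $\Pi'$ is $\sqrt d$. ■

Let $\mathbb S$ be the sphere of radius $\sqrt n$ in $\mathbb R^n$. A finite set $S\subset\mathbb S$ is a *$\Delta$-design* if the means over $S$ and over $\mathbb S$ differ by at most $\Delta$ for every function

$$x\mapsto\phi_a(\langle u,x\rangle)\,\phi_b(\langle u',x\rangle),\qquad|u|=|u'|=1,\quad a,b\in\{s-1,\,1,\,s'-1\}.\tag{7}$$

**Lemma 13** *Let $r=\lceil2s'\rceil+2$ and fix an integer $J\ge1$. For large $n$ there is an $n^{-J}$-design of $n^{r+2J}$ points in which distinct points satisfy $|\langle\hat x,\hat x'\rangle|\le n^{-1/3}$.*

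**Proof:** Draw the points independently and uniformly. The functions (7) are bounded by $n^{s'}$. They are $(s-1)$-Hölder in $(u,u')$ with constant $Cn^{s'}$. It therefore suffices to control a net of $\exp(CJn\log n)$ pairs $(u,u')$, and Hoeffding's inequality does so with probability tending to one. A given pair of points violates the last condition with probability at most $2\exp(-n^{1/3}/2)$. ■

The next lemma is the generalisation principle.

**Lemma 14** *For every $\gamma>0$ there is an $\eta=\eta(s,\gamma)>0$ with the following property. Let $W\subseteq\mathbb R^E$ be $\alpha$-localised and let $S$ be an $(\eta/\alpha)$-design. Let $B:\mathbb R^n\to\mathbb R^E$ be linear, with rows $a_e$ satisfying $\sum_e|a_e|^s\le2$. Then, for a standard Gaussian vector $y$,*
$$\operatorname*{avg}_{x\in S}G_W(Bx)\le\eta\quad\Longrightarrow\quad\mathbb E\,G_W(By)\le\gamma.$$

**Proof:** Let $w_y\in W$ be the point nearest to $By$ in $\ell_s$. It is continuous and homogeneous in $y$. Since $\|w_y\|_s\le2\|By\|_s$, we have $\mathbb E\|w_y\|_s^s\le C$. Put
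$$b_y(e)=\phi(\langle a_e,y\rangle)=|a_e|^{s-1}\phi(\langle\hat a_e,y\rangle),$$
where $\hat a_e$ is an arbitrary unit vector if $a_e=0$. By convexity,

$$G_W(By)\le s\langle b_y,w_y\rangle.\tag{8}$$

*A Euclidean test.* Choose $\sigma_e>0$ with
$$\sigma_e^s\ge|a_e|^s+\mathbb E|w_y(e)|^s,\qquad\sum_e\sigma_e^s\le C.$$
Let $\Lambda=\operatorname{diag}(\sigma_e^{s/2-1})$, let $\Pi$ project orthogonally onto $\Lambda W$, and set $\|b\|_\circ=|\Pi\Lambda^{-1}b|$. This seminorm vanishes on $W^\perp$, and

$$|\langle b,w\rangle|\le\|b\|_\circ\,|\Lambda w|\qquad(w\in W).\tag{9}$$

Hölder's inequality with exponents $s/(2-s)$ and $s'/2$ gives $|\Lambda^{-1}b|\le C\|b\|_{s'}$. Hence $\|b\|_\circ\le C\operatorname{dist}_{s'}(b,W^\perp)$. For $b=b_x$ this distance equals the supremum in (6) with $f=Bx$. As $2/s'<1$, it follows that
$$\operatorname*{avg}_{x\in S}\|b_x\|_\circ^2\le C\eta^{2/s'}.$$

*From the design to the Gaussian.* Let $z_e=\sigma_e^{1-s/2}|a_e|^{s-1}\le\sigma_e^{s/2}$. Then
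$$\|b_y\|_\circ^2=\sum_{e,f}\Pi_{ef}\,z_ez_f\,\phi(\langle\hat a_e,y\rangle)\,\phi(\langle\hat a_f,y\rangle).$$
This is a combination of the functions (7). By localisation, its coefficients have absolute sum at most $\alpha|z|^2\le C\alpha$. So its means over $S$ and $\mathbb S$ differ by at most $C\eta$. It is nonnegative and homogeneous of degree $2s-2<2$, so its Gaussian mean is at most its mean over $\mathbb S$. For $\eta\le1$ we obtain

$$\mathbb E\|b_y\|_\circ^2\le C\eta^{2/s'}.\tag{10}$$

*Returning to $\ell_s$.* We cannot apply (9) to $w_y$ directly, because only its $s$-th moments are controlled. Choose an odd polynomial $\psi$ close to $\phi$ in Gaussian $L_{s'}$, and put $b'_y(e)=|a_e|^{s-1}\psi(\langle\hat a_e,y\rangle)$. Since $(s-1)s'=s$, Hölder's inequality gives

$$|\mathbb E\langle b_y-b'_y,w_y\rangle|\le C\|\phi-\psi\|_{s'}.\tag{11}$$

Let $b^{(j)}_y(e)=|a_e|^{s-1}h_j(\langle\hat a_e,y\rangle)$. By (2),
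$$\mathbb E\|b_y\|_\circ^2=\sum_j\lambda_j^2\,\mathbb E\|b_y^{(j)}\|_\circ^2.$$
The same identity holds for $b'$ with the Hermite coefficients of $\psi$. Only finitely many of these are nonzero, and they occur at odd $j$, where $\lambda_j\ne0$. Hence

$$\mathbb E\|b'_y\|_\circ^2\le C_\psi\,\mathbb E\|b_y\|_\circ^2,\tag{12}$$

where $C_\psi$ denotes a constant depending only on $s$ and $\psi$.

Let $\bar w$ be the coordinatewise orthogonal projection of $y\mapsto w_y$ onto the polynomials of degree at most $\deg\psi$. The projection preserves linear relations between coordinates, so $\bar w_y\in W$. By (3), with norms taken over $y$,
$$\|\bar w(e)\|_2^2=\mathbb E\,w_y(e)\bar w_y(e)\le\sigma_e\|\bar w(e)\|_{s'}\le C_\psi\sigma_e\|\bar w(e)\|_2.$$
Thus $\mathbb E|\Lambda\bar w_y|^2\le C_\psi$. Also $\mathbb E\langle b'_y,w_y\rangle=\mathbb E\langle b'_y,\bar w_y\rangle$. Combining (8)–(12) with the Cauchy–Schwarz inequality gives
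$$\mathbb E\,G_W(By)\le C\|\phi-\psi\|_{s'}+C_\psi\eta^{1/s'}.$$
Choose first $\psi$ and then $\eta$. ■

#### 4.3.2 A norm that does not generalise

**Lemma 15** *There is an integer $C_0=C_0(s)$ such that for every integer $J\geq1$ there is an $\epsilon_0\in(0,1)$ with the following property. For all large $n$, some $s$-admissible normed space $Z$ of dimension at most $n^{C_0}$ has no linear embedding of distortion at most $1+\epsilon_0$ into any quotient $\ell_s^E/W$ with $W$ $n^J$-localised.*

**Proof:** All $o(1)$ terms refer to $n\to\infty$ with $J$ fixed. Take from Lemma 13 an $n^{-J-1}$-design $S$ and an $n^{-1}$-design $V$. Then $|V|=n^{C_0}$ with $C_0=r+2$. Let $\hat S=\{\hat x:x\in S\}$. On Gaussian $L_s$, put
$$\|f\|_Z=\operatorname{dist}_s(f,W_{\hat S}),\qquad\ell_y=g_y/\sqrt n,\qquad f_v=\phi_{s'-1}(\ell_v)\quad(v\in V).$$
Let $Z$ be the span of the $f_v$ in $L_s/W_{\hat S}$. It is $s$-admissible, and $\|f_v\|_Z^s\le\|f_v\|_s^s=m_{s'}$.

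*The span almost contains the linear functions.* Define
$$\tilde\ell_y=m_{s'}^{-1}\operatorname*{avg}_{v\in V}\langle v,y\rangle f_v.$$
For unit vectors $u,u'$, the mean of $\langle v,u\rangle\phi_{s'-1}(\langle v,u'\rangle)$ over $v\in\mathbb S$ is $\langle u,u'\rangle$ times the mean of $|v_1|^{s'}$. The latter mean tends to $m_{s'}$. With $\varrho=|\omega|/\sqrt n$, the design property of $V$ therefore gives
$$\tilde\ell_y(\omega)=(1+o(1))\,\varrho^{s'-2}\ell_y(\omega)+O(\varrho^{s'-1}|y|/n).$$
Since $\varrho\to1$ in every $L_t$ with $t<\infty$, we have $\|\tilde\ell_y-\ell_y\|_s=o(1)\,|y|/\sqrt n$, uniformly in $y$.

*The design is exceptional.* Fix an odd $D>3(r+2J+2)$, so that $|S|\,n^{-D/3}\to0$. With probability $1-o(1)$, a Gaussian vector $y$ has $|\langle\hat y,\hat x\rangle|\le n^{-1/3}$ for all $x\in S$. Lemma 10 then applies to $\Xi=\hat S\cup\{\hat y\}$. With $\gamma=cD^{-2s'}$, which is independent of $n$, we get

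$$\|\tilde\ell_x\|_Z^s=m_s+o(1)\quad(x\in S),\qquad\mathbb E\|\tilde\ell_y\|_Z^s\le m_s-\gamma+o(1).\tag{13}$$

*An embedding yields a nearly optimal linear rule.* Suppose that $W$ is $n^J$-localised and that a linear map $T:Z\to\mathbb R^E$ satisfies
$$\|f\|_Z\le\operatorname{dist}_s(Tf,W)\le(1+\epsilon_0)\|f\|_Z.$$
Choose $t_v\in Tf_v+W$ with $\|t_v\|_s^s\le(1+\epsilon_0)^sm_{s'}$, and set
$$By=m_{s'}^{-1}\operatorname*{avg}_{v\in V}\langle v,y\rangle\,t_v\ \in\ T\tilde\ell_y+W.$$
For every unit vector $u$ we have $\operatorname{avg}_V|\langle v,u\rangle|^{s'}=m_{s'}+o(1)$. By Hölder's inequality, the rows of $B$ satisfy
$$|a_e|^s\le(1+o(1))\,m_{s'}^{-1}\operatorname*{avg}_{v\in V}|t_v(e)|^s.$$
So $M:=\sum_e|a_e|^s\le(1+\epsilon_0)^s+o(1)$.

The design property of $S$ gives $\operatorname{avg}_S\|Bx\|_s^s=(m_s+o(1))M$. By (13), $\operatorname{dist}_s(Bx,W)^s\ge m_s-o(1)$ for $x\in S$. Hence $M\ge1-o(1)$, and
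$$\operatorname*{avg}_{x\in S}G_W(Bx)\le m_s\big((1+\epsilon_0)^s-1\big)+o(1).$$

Take $\eta$ from Lemma 14 for $\gamma/2$. If $\epsilon_0$ is small and $n$ is large, that lemma applies with $\alpha=n^J$. Since $\mathbb E\|By\|_s^s=m_sM$, it gives
$$\mathbb E\operatorname{dist}_s(By,W)^s\ge m_s-\gamma/2-o(1).$$
By (13), the left side is at most $(1+\epsilon_0)^s(m_s-\gamma)+o(1)$. This is a contradiction when $\epsilon_0$ is small enough in terms of $s$ and $J$. ■

**Proof of Theorem 4:** Choose an integer $J>2K(C_0+1)+C_0$, take $\epsilon_0$ from Lemma 15, and put $\epsilon=\epsilon_0/3$. Let $n=\lfloor(\log k)^{1/(C_0+1)}\rfloor$ and $R=n^{C_0}$. For large $k$ we have $(2R^4)^R\le k$. Apply Lemma 8 to $Z$ if $p<2$, and to $Z^*$ if $p>2$. In both cases the space is $p$-admissible.

Suppose the resulting unit is $\epsilon$-equivalent to a unit $\mathcal H$ with at most $\exp((\log k)^K)$ vertices. By (1), for large $k$ the chosen space embeds in $\ell_p^E/W_{\mathcal H}$ with distortion at most $1+\epsilon_0$. By Lemma 12, $W_{\mathcal H}$ is $C(\log k)^{2K}$-localised. Moreover
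$$1+C(\log k)^{2K}+\sqrt R\le n^J.$$

For $p<2$ this contradicts Lemma 15. For $p>2$, write the image of $Z^*$ as $W_1/W_{\mathcal H}$. Its dual is $W_{\mathcal H}^\perp/W_1^\perp$, a subspace of $\ell_s^E/W_1^\perp$. So $Z$ embeds there with the same distortion. By Lemma 12, $W_1^\perp$ is $n^J$-localised, and Lemma 15 is again contradicted. ■

### 4.4 High accuracy

Lemma 8 uses exponentially many terminals to expose a $d$-dimensional norm. If the norm need only appear as a small perturbation, $d$ terminals are enough.

Let $\mathcal X$ be the set of $x\in\mathbb R^d$ for which the numbers $I_a=\phi_{p-1}(x_a)$ satisfy $1\le|I_a|\le2$ and $\sum_aI_a=0$. For $x\in\mathcal X$ put
$$\kappa(x)=\tfrac12p(p-1)\sum_a|x_a|^{p-2},\qquad\xi(x)=\frac{p\,I}{2\kappa(x)}.$$
Then $\kappa(x)=\Theta(d)$ and $|\xi(x)|=\Theta(d^{-1/2})$.

**Lemma 16** *For $0<\delta\le c$ there is a function $P_0=O(d)$ on $\mathcal X$ with the following property. For every $p$-admissible seminorm $\nu\le2|\cdot|$ on $\mathbb R^d$, some connected $d$-terminal unit satisfies*
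$$P_{\mathcal U}(x)=P_0(x)+\delta^5\nu(\xi(x))^p+O(d\delta^6)\qquad(x\in\mathcal X).$$

**Proof:** Put $\theta=\delta^2$. In (4), take $w_a(z)=1+\theta z_a$ and replace $\nu^p$ by $\delta\theta^{2-p}\nu^p$.

The convex function $f_z(t)=\sum_a(1+\theta z_a)|t-x_a|^p$ has $f_z'(0)=-p\theta\langle z,I\rangle$, and $f_z''\ge cd$ on $[-\frac12,\frac12]$. Its minimiser therefore lies in $[-C\theta,C\theta]$. Clipping $u$ to this interval increases neither term of (4). So we may write $u=\theta v$ with $|v|\le C$, taking $C$ large enough that $v=\langle\xi,\cdot\rangle$ is allowed. Taylor's theorem gives
$$f_z(\theta v)=f_z(0)-\theta^2\kappa\langle\xi,z\rangle^2+\theta^2\kappa\,(v-\langle\xi,z\rangle)^2+O(d\theta^3).$$

Let $P_0(x)$ be the integral of the first two terms. Then
$$P(x)=P_0(x)+\theta^2\inf_v\Big\{\kappa\|v-\langle\xi,\cdot\rangle\|_{L_2(\mu)}^2+\delta\int\nu(\nabla v)^pd\mu\Big\}+O(d\theta^3).$$
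The infimum is at most $\delta\nu(\xi)^p$. By (5) it is at least
$$\delta\nu(\xi)^p+\min_{t\ge0}\big(\kappa t^2-C\delta\sqrt d\,t\big)\ge\delta\nu(\xi)^p-C\delta^2.$$
Lemma 7 supplies the unit. ■

**Proof of Theorem 5:** Let $d=2\lfloor k/2\rfloor$. If $k$ is odd, attach the last terminal to the first by a pendant edge and always give these two the same label.

For an integer $J\ge k$, consider the inputs $x\in\mathcal X$ with
$$I=(\zeta,-\zeta),\qquad\zeta\in\{1\}\times\{1+\tfrac1J,\,1+\tfrac2J,\dots,2\}^{d/2-1}.$$
There are $J^{d/2-1}\ge J^{k/4}$ of them. Let $\Xi$ be the set of their directions $\xi(x)/|\xi(x)|$.

All coordinates of these directions have magnitude $\Theta(d^{-1/2})$. For any two of them, the ratios of some coordinate to the first differ by at least $1/J$. Their inner product therefore lies in $[0,1-cJ^{-3}]$. Since $\log(2|\Xi|)\le J^2$, Lemma 10 applies with an odd $D=O(J^5)$.

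For $S\subseteq\Xi$ define an $s$-admissible norm by
$$\nu_S(\xi)^s=\tfrac12|\xi|^s+\tfrac12m_s^{-1}\operatorname{dist}_s(g_\xi,W_S)^s.$$
Then $\frac12|\cdot|\le\nu_S\le|\cdot|$. This norm equals 1 on $S$ and is at most $1-J^{-C}$ on $\Xi\setminus S$.

Its dual satisfies $|\cdot|\le\nu_S^*\le2|\cdot|$ and is at least $1+J^{-C}$ on $\Xi\setminus S$. The dual equals 1 on $S$, because a norming functional of $\xi\in S$ has Euclidean length at most 1 and so must be $\xi$ itself.

Apply Lemma 16 to $\nu_S$ if $p<2$ and to $\nu_S^*$ if $p>2$, with $\delta$ a sufficiently large fixed power of $1/J$. For distinct sets $S$, the resulting responses differ at some input by a factor of at least $1+J^{-C}$. Choose $J=\lfloor\epsilon^{-c}\rfloor$ with $c$ so small that this factor exceeds $(1+\epsilon)^2$. The hypothesis on $\epsilon$ ensures $J\ge k$. There are $2^{|\Xi|}$ choices of $S$. ■

**Boolean labels.** For even $k$, the same proof applies to the balanced labellings $x\in\{-1,1\}^k$ with $x_1=1$, whose directions have inner products of magnitude at most $1-4/k$. So at accuracy $k^{-C}$, storing the response on boolean labellings alone takes $\frac12\binom{k}{k/2}$ bits.

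## 5 Discussion

We have characterised the responses of $p$-resistive units, up to limits, and extended the Thevenin theorem of [8] to any number of terminals with arbitrarily small error. For every $p\ne2$ the black box needs superpolynomially many vertices at some fixed accuracy, and exponentially many bits at inverse polynomial accuracy. These bounds concern reproducing the seminorm that the interpolation algorithm minimises. They do not exclude a good mistake bound from a coarser summary, such as that of Corollary 3.

The accuracy in Theorem 4 is small, and the hard units are obtained nonconstructively. The argument needs $p>1$ and says nothing about cuts. Two questions remain open. The first is the true size of a black box at fixed accuracy, which lies between the bounds of Theorems 4 and 2. The second is whether polynomial size becomes possible once a sufficiently large constant factor is allowed.

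## A Synthesis of units (Theorem 2)

In A.1 we turn inequalities between responses into Lipschitz maps on finite sets. In A.2 we extend those maps to the whole space, and in A.3 we conclude by separation. Throughout, $\|\cdot\|$ is the $\ell_p$ norm and $B(z,r)$ is a closed ball.

### A.1 From inequalities to Lipschitz maps

**Lemma 17** *Let $X,Y$ be $k\times n$ matrices with rows $X_a,Y_a$. Suppose that $P_{\mathcal U}(Y)\le P_{\mathcal U}(X)$ for every unit with at most $k+N$ vertices. Then $X_a\mapsto Y_a$ is well defined and has a 1-Lipschitz extension to any $N$ further points of $\ell_p^n$.*

**Proof:** Call the further points $X_{k+1},\dots,X_{k+N}$. Let $U_a=Y_a$ for $a\le k$, and let the other $U_i$ range over the smallest coordinate box containing the rows of $Y$. Clipping to this box never increases power. So for any conductances $A$ on the pairs of $\{1,\dots,k+N\}$, defining a unit $\mathcal U$,
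$$\min_U\sum_{i<j}A_{ij}\|U_i-U_j\|^p=P_{\mathcal U}(Y)\le P_{\mathcal U}(X)\le\sum_{i<j}A_{ij}\|X_i-X_j\|^p.$$
Apply the minimax theorem with $A$ in the probability simplex. It gives one $U$ with $\|U_i-U_j\|\le\|X_i-X_j\|$ for all $i,j$. ■

### A.2 Finitely many points suffice

**Lemma 18** *Let $T\subset\ell_p^n$ have at most $k$ points, let $f:T\to\ell_p^m$, and let $0<\eta\le\frac1{10}$. Suppose $f$ has a 1-Lipschitz extension to any $(kn/\eta)^{Ck^2n}$ further points. Then it has a $(1+8\eta)$-Lipschitz extension to $\ell_p^n$.*

**Proof:** Put $H=3k/\eta$.

*One scale.* Let $T'\subseteq T$ be 1-separated with diameter at most $R$, where $1\le R\le(4H/\eta)^{k^2}$, and let $t_0\in T'$. We construct a $(1+8\eta)$-Lipschitz map that equals $f(t)$ on $B(t,\eta/4)$ for each $t\in T'$ and equals $f(t_0)$ outside $B(t_0,HR)$.

Translate so that $t_0=0$ and $f(0)=0$. Put $\tau=\eta^2/n$. By hypothesis, $f|_{T'}$ has a 1-Lipschitz extension to a $\tau$-net of $B(0,HR+2)$ containing $T'$. Clip its values to the smallest coordinate box containing $f(T')$, so that they have norm at most $kR$. Let $g(z)$ be the value at a nearest net point. Then $\|g(z)-g(z')\|\le\|z-z'\|+2\tau$.

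Following Begun [2], let $h(z)$ be the mean of $g$ over $B(z,\eta)$, for $\|z\|\le HR+1$. Fix a unit direction $v$ and divide the ball into chords parallel to $v$. Shifting a chord $[a,a+\ell v]$ by $\sigma v$ changes the integral of $g$ over it by
$$\int_0^\sigma\big(g(a+(\ell+r)v)-g(a+rv)\big)\,dr,$$
which has norm at most $\sigma(\ell+2\tau)$. Chord length is concave on the projection of the ball and has maximum $2\eta$, so its mean is at least $2\eta/n$. Thus $h$ has Lipschitz constant at most $1+n\tau/\eta=1+\eta$. Also $\|h(t)-f(t)\|\le2\eta$ for $t\in T'$.

We make three corrections.

1. Multiply $h$ by a radial cutoff that falls linearly from 1 at radius $R$ to 0 at radius $HR$. This adds at most $\eta$ to the Lipschitz constant.
2. Add $\sum_{t\in T'}(1-2\|z-t\|)_+\,(f(t)-h(t))$. The supports have disjoint interiors, so this adds at most $4\eta$. The map now agrees with $f$ on $T'$.
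3. Precompose, on each $B(t,\frac12)$, with the radial map about $t$ that sends radius $r$ to $\min\{r,(1+\eta)(r-\eta/4)_+\}$.

The last map is the identity near the boundary of its ball. It has the form $t+z\mapsto t+\chi(\|z\|)z$ with $\chi$ nondecreasing, so its derivative has norm at most $\chi+r\chi'\le1+\eta$. The result has Lipschitz constant at most $(1+6\eta)(1+\eta)\le1+8\eta$ and takes the required values.

*All scales.* We show by induction on $|T'|$ that, for every $T'\subseteq T$ and $t_0\in T'$, the map $f|_{T'}$ has a $(1+8\eta)$-Lipschitz extension equal to $f(t_0)$ outside $B(t_0,H\operatorname{diam}T')$. For one point, use a constant map.

Otherwise put $K=4H/\eta$. There are fewer than $k^2$ distances in $T'$. So for some $0\le j<k^2$, none lies in $(r/K,r)$, where $r=K^{-j}\operatorname{diam}T'$. Rescale source and target so that $r=1$. Distance at most $1/K$ is then an equivalence relation on $T'$ with at least two classes.

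Choose a representative of each class, including $t_0$, and apply the one-scale construction to the representatives with $R=\operatorname{diam}T'$. By induction, the class of each representative $t$ has an extension equal to $f(t)$ outside $B(t,H/K)=B(t,\eta/4)$. Substitute that extension on this ball. The pieces agree on the boundaries, so the Lipschitz constant is still at most $1+8\eta$. ■

### A.3 Proof of Theorem 2 and Corollary 3

Part 3 clearly implies part 2. Every response is contractive: apply $F$ at each vertex to the vector of minimising potentials for the columns of $X$. Contractivity passes to pointwise limits, so part 2 implies part 1.

Assume part 1, and put $\eta=c\epsilon$ and $L=1+8\eta$. Let $z^1,\dots,z^n$ represent an $\eta$-net of the unit sphere of $P^{1/p}$ modulo constants, with $n\le(3/\eta)^k$. Let $N$ be the number of points required by Lemma 18. Let $\mathcal K\subseteq\mathbb R^n$ be the convex cone generated by the vectors $(P_{\mathcal U}(z^l))_l$, over all units with at most $k+N$ vertices.

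We claim that $\mathcal K$ meets the open box $(1,L')^n$, where $L'=(1+\eta)L^p$. If not, some nonzero linear functional $\beta=\beta^+-\beta^-$ is nonnegative on $\mathcal K$ and nonpositive on the box. The latter condition gives

$$L'\sum_l\beta^+_l\le\sum_l\beta^-_l,\qquad\text{and hence}\qquad\sum_l\beta_l^->0.\tag{14}$$

Let $X$ and $Y$ have columns $(\beta_l^+)^{1/p}z^l$ and $(\beta_l^-)^{1/p}z^l$ respectively. Nonnegativity on $\mathcal K$ is exactly the hypothesis of Lemma 17. By Lemmas 17 and 18 there is an $L$-Lipschitz map $F:\ell_p^n\to\ell_p^n$ with $F(X)=Y$. Contractivity, applied to $F/L$, gives
$$\sum_l\beta_l^-=P(Y)\le L^pP(X)=L^p\sum_l\beta_l^+.$$
This contradicts (14) and proves the claim.

By Carathéodory's theorem, a point of $\mathcal K$ in the box is a nonnegative combination of at most $n$ generators. Join the corresponding rescaled units at their terminals. The resulting unit has at most $k+nN\le\exp(\epsilon^{-Ck})$ vertices, and its response $Q$ lies in $(1,L')$ on the net.

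Since $Q^{1/p}$ is a seminorm, its maximum on the sphere is at most $L'^{1/p}/(1-\eta)$, and its minimum is at least $1-\eta L'^{1/p}/(1-\eta)$. For small $c$, therefore, $Q$ is $\epsilon$-equivalent to $P$. As $Q$ vanishes only on constants, all terminals lie in one component, and we discard the others. This proves Theorem 2. ■

For Corollary 3, repeat the argument with $N=0$. In place of Lemma 18 use the theorem of Lee and Naor [16]: a 1-Lipschitz map from $k$ points of any metric space into a Banach space extends to the whole space with Lipschitz constant $L=C\log k/\log\log k$. Taking $\eta$ sufficiently small gives $P/2\le Q\le2L^pP$. Doubling the conductances completes the proof. ■
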